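# SHARP THRESHOLDS FOR ALMOST GLOBAL CONVERGENCE OF THE CONTINUOUS LEVENBERG-MARQUARDT AND NEWTON-RAPHSON METHODS ON RANDOM POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Summary

The continuous Newton-Raphson and Levenberg-Marquardt methods are compared on $m$ independent Kostlan polynomials of fixed degree $d\ge7$ in $n>m$ real unknowns. With probability tending to one as $n\to\infty$, the Newton-Raphson method reaches a solution from almost every initial point if $n-m\ge(1+\varepsilon)\sqrt{n\log_3n}$, and fails on an open set if $n-m\le(1-\varepsilon)\sqrt{n\log_3n}$. For the Levenberg-Marquardt method the threshold is $\sqrt{2n\log_3d}$, whatever the damping. The first lower bound applies to all continuous methods that preserve the direction of the residual, and the second to all that do not increase its norm. The convergence statements hold for every fixed $d\ge2$.

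*Key words and phrases:* Continuous Newton-Raphson method, continuous Levenberg-Marquardt method, underdetermined equations, random polynomials, sharp threshold.

## 1. Introduction

For a system $g(x)=0$, where $g:R^n\to R^m$ has Jacobian matrix $J$, Tanabe [19], [20] studied the flows

$$dx/dt=-(J^TJ+\delta I)^{-1}J^Tg,\qquad\delta>0,\tag{1}$$

$$dx/dt=-J^+g.\tag{2}$$

When $m\le n$, the Newton-Raphson flow (2) has the first integral $g(x(t))=e^{-t}g(x^0)$, but it can end on the set $\Sigma=\{x:\operatorname{rank}J(x)<m\}$. The Levenberg-Marquardt flow (1) gives up this integral, and the only points of $\Sigma$ that can stop it are those with $J^Tg=0$. From this observation and a planar example, Tanabe [20] suggested that (1) is more likely to find a solution. His theorems do not say when the unsuccessful outcomes can be excluded, or how much is gained by giving up the integral.

We answer both questions for Kostlan systems of fixed degree $d\ge7$ and large dimension. Put

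$$k=n-m,\qquad k_L=\sqrt{2n\log_3d},\qquad k_N=\sqrt{n\log_3n}.$$

Convergence from almost every initial point sets in at $k\sim k_L$ for (1) and at $k\sim k_N$ for (2). No continuous method that preserves the direction of $g$ can improve on $k_N$. No continuous method that keeps $\|g\|$ nonincreasing can improve on $k_L$. Only these lower bounds use $d\ge7$.

The thresholds have a simple explanation. Both methods are trapped near singular points where a combination of the Hessians of the equations is definite on $\ker J$. Definiteness has probability about $3^{-k^2/4}$. For (1) there are about $d^{n/2}$ opportunities for it. For (2) every value of the residual matters. We show that $\ker J$ decorrelates at spherical distance $n^{-1/4}$, which gives about $n^{n/4}$ opportunities.

The closest earlier work is that of Montanari and Subag. In [14] they solve Kostlan systems on the sphere in polynomial time when $k$ is a large constant multiple of $\sqrt{n\log n}$, using a uniform negative upper bound for the least eigenvalue of the Hessian of the squared residual. Our Lemma 4.3 is in the spirit of that bound. For fixed degree, Section 3 lowers the excess needed for negative curvature at nonzero critical values to $(1+\varepsilon)k_L$, and shows for $d\ge7$ that the constant is optimal. We make no claim about running time. In [13] they prove that gradient flow succeeds from a random point when $m/n$ is below a small constant. Stationary points of related least squares models have been counted by methods of statistical physics when $m/n$ is fixed; see [9].

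Failure of Newton trajectories is discussed by Branin [5], and almost global convergence under additional hypotheses by Hirsch and Smale [8]. Our traps are related to the small components of random zero sets found by Nazarov and Sodin [15] and by Gayet and Welschinger [7] in fixed dimension and large degree. Subag [17] used second moments in large dimension to show that real solutions exist with high probability. Thus the failures found below are not due to a lack of solutions.

Section 2 describes the model and collects the tools. Section 3 treats (1). Section 4 treats (2) and compares the two methods.

## 2. Random systems

Let $1\le m<n$. Let $G_1,\dots,G_m$ be independent Kostlan forms [10] of degree $d\ge2$ in $X=(X_0,\dots,X_n)$, that is, centred Gaussian forms with covariance $\langle X,Y\rangle^d$. Our system is

$$g(x)=G(1,x)=0,\qquad x\in R^n.\tag{3}$$

A solution is *regular* if $J$ has rank $m$ there.

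We fix $d$ and $0<\varepsilon<1/2$, and put $\gamma=\varepsilon/5$. Positive constants $c,C$ depend only on these numbers and may change from line to line. The dimension $n$ is large, and "with high probability" means with probability tending to one as $n\to\infty$. The symbol $\Lambda$ denotes a factor between $1$ and $\exp(n^{1-c})$. An event is *negligible* if its probability is at most $\exp(-n(\log n)^{1+c})$.

A Gaussian matrix has independent $N(0,1)$ entries. A GOE matrix is a symmetric matrix with density proportional to $\exp(-\operatorname{tr}H^2/4)$. We write $p_r$ for the probability that a GOE matrix of order $r$ is positive definite, with $p_r=1$ for $r\le0$. Singular values $s_1\le s_2\le\cdots$ are listed in increasing order.

For $X\in S^n$ and $z\perp X$, write

$$G(X+z)=a_X+\sqrt d\,B_Xz+\tfrac12\sqrt{d(d-1)}\,H_X(z,z)+\cdots.\tag{4}$$

By orthogonal invariance, $a_X$ is a standard Gaussian vector, $B_X$ is an $m\times n$ Gaussian matrix, and $H_X$ consists of $m$ GOE matrices, all independent. For a unit vector $\lambda$, we put $H^\lambda=\sum\lambda_iH_i$.

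Let $Y\ne\pm X$ be another unit vector, $q=\langle X,Y\rangle$ and $W=\{X,Y\}^\perp$. Sort the monomials of $G$ by their degree in the coordinates of $W$. The pairs

$$(a_X,a_Y),\qquad(B_X|_W,B_Y|_W),\qquad(H_X|_W,H_Y|_W)\tag{5}$$

come from degrees $0,1,2$ respectively, so they are independent. Within these pairs, corresponding entries have correlations $q^d,q^{d-1},q^{d-2}$, and other entries are uncorrelated. The last pair is also independent of the whole of $(a_X,B_X,a_Y,B_Y)$.

With high probability,

$$\|D^iG(X)\|\le n\qquad(\|X\|\le2,\ 0\le i\le3).\tag{6}$$

Indeed, these operator norms are $O(\sqrt n)$ by [14, Lemma 2.1]. We also use the following known results.

**THEOREM 0.**

(a) ([2], [6]; see also [4].) *If $0\le\eta_r\to0$, the probability that a GOE matrix of order $r$ has at most $\eta_rr$ eigenvalues below $-\eta_r\sqrt r$ is $3^{-r^2/4+o(r^2)}$. In particular, $p_r=3^{-r^2/4+o(r^2)}$.*

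(b) (Szarek [18].) *For an $r\times r$ Gaussian matrix, $1\le i\le r/2$ and $t>0$,*

$$P(s_i\le ti/\sqrt r)\le(Ct)^{i^2},\qquad P(s_i\ge Ci/\sqrt r)\le Ce^{-ci^2}.$$

(c) (Nelson [16].) *Let two vectors be jointly Gaussian, and let every linear functional of the first have correlation at most $\varrho$ with every linear functional of the second. Events $A,A'$ determined by the respective vectors satisfy $P(A\cap A')\le(P(A)P(A'))^{1/(1+\varrho)}$.*

(d) (Łojasiewicz [12] and the centre-stable manifold theorem; cf. [11].) *A relatively compact descending gradient trajectory of an analytic function on an analytic Riemannian manifold converges to a critical point. The initial points attracted to critical points whose Hessian has a negative eigenvalue form a null set.*

The tolerance $\eta_r$ in (a) is allowed because the large deviation principle of [2] has a good rate function. Its minimum over measures supported on $[0,\infty)$ is $(\log3)/4$.

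**LEMMA 2.1.** *Almost surely, $\Sigma$ is a null set and all trajectories of (1) and (2) are bounded. Moreover, every trajectory along which $g\to0$ converges to a regular solution.*

PROOF. Almost surely $0\notin\Sigma$, so $\Sigma$ is a proper algebraic set. By parametric transversality, zero is almost surely a regular value of $g$, and of $G(0,\cdot)$ on $R^n\setminus\{0\}$.

If $\|x\|\to\infty$ with $g(x)$ bounded, every limit of $x/\|x\|$ is a zero of $G(0,\cdot)$. The corresponding limit of $J(x)/\|x\|^{d-1}$ has rank $m$. Hence, on each sublevel set of $\|g\|$, we have $s_1(J)\ge1$ outside a ball.

Regard (2) as the case $\delta=0$, and put $D=-\frac12\frac d{dt}\|g\|^2$. The singular value decomposition of $J$ gives

$$\|dx/dt\|^2\le D/(s_1^2+\delta),\qquad s_1^2\|g\|^2\le(s_1^2+\delta)D.$$

Thus $s_1\|dx/dt\|\le-\frac d{dt}\|g\|$. The trajectory therefore has finite length outside the ball, and is bounded. If $g\to0$, compactness bounds $s_1$ away from zero on a tail of the trajectory. That tail has finite length. ∎

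**LEMMA 2.2.** *Let $k\le2k_N$ and $0\le j\le n^{1/2-c}$. A GOE matrix $H$ of order $k+2$ satisfies $P(H\succeq I)\ge p_{k-j}/\Lambda$. In particular, $p_{k-j}\le\Lambda p_k$.*

PROOF. Let $H'$ be the leading block of order $r=\max(k-j,0)$. If $r>0$, its Frobenius norm is independent of its direction, and is at most $2r$ with probability at least $1/2$. Translating the density gives

$$P(H'\succeq2I)=E\big[1_{H'\succeq0}\,e^{-\operatorname{tr}H'-r}\big]\ge\tfrac12p_re^{-3r^{3/2}}.$$

Require also that the other diagonal entries be at least $2$, and that the other off-diagonal entries have modulus at most $1/(k+2)$. This independent requirement has probability at least $(c/n)^{(j+2)(k+2)}$. Together the conditions imply $H\succeq I$. ∎

The next lemma identifies the scale $n^{-1/4}$.

**LEMMA 2.3.** *Let $n/2\le m\le n$ and $l\le2k_N$. Let $B,B'$ be $m\times(m+l)$ Gaussian matrices with $B'=\pm\sqrt{1-\theta^2}B+\theta N$, where $N$ is Gaussian and independent of $B$, and $0<\theta\le1$. Let $\phi_1,\dots,\phi_l$ be the principal angles between their kernels. The following statements hold outside a negligible event.*

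(a) *If $\theta\ge n^{-1/4+\gamma}$, at most $n^{1/2-c}$ of the numbers $\cos\phi_i$ exceed $n^{-c}$.*

(b) *If $\theta\le n^{-1/4-\gamma}$, $l\ge k_N$ and $j=\lceil\sqrt n(\log n)^{1/4}\rceil$, then $s_j(B')\ge n^{-\gamma/2}$ and $\sum\sin^2\phi_i\le2j$.*

PROOF. Put $K=\ker B$. In the decomposition $K\oplus K^\perp$, we have $B'=[\theta N_1\ \ M]$, where $N_1$ is an $m\times l$ Gaussian matrix independent of $M$. The kernel of $B'$ is the graph of $-\theta M^{-1}N_1$. Hence the singular values of $\theta M^{-1}N_1$ are the numbers $\tan\phi_i$.

Let $B''$ consist of the first $m$ columns of $B'$ in the original basis. The matrix $B'B'^T$ exceeds each of $MM^T$ and $B''B''^T$ by a positive semidefinite matrix of rank at most $l$. Therefore

$$s_i(M)\le s_{i+l}(B''),\qquad s_i(B'')\le s_i(B')\le s_{i+l}(M).\tag{7}$$

(a) Take $i=\lceil n^{1/2+\gamma}\rceil$. By (7) and Theorem 0(b), $s_i(M)\le Cn^\gamma$ outside a negligible event. Project $N_1$ onto the left singular vectors belonging to $s_1(M),\dots,s_i(M)$. This gives an $i\times l$ Gaussian matrix $N_2$ with

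$$\|M^{-1}N_1v\|\ge cn^{-\gamma}\|N_2v\|\qquad\text{for all }v.$$

The function

$$f(N_2)=\Big(\sum_h\big(\tfrac34\sqrt i-s_h(N_2)\big)_+^2\Big)^{1/2}$$

is $1$-Lipschitz in the Frobenius norm. Its median is zero, since $l=o(i)$. If at least $n^{1/2-\gamma/2}$ singular values of $N_2$ are below $\sqrt i/2$, then $f^2\ge n^{1+\gamma/2}/16$. This is negligible by Gaussian concentration. So, with at most $n^{1/2-\gamma/2}$ exceptions, the tangents are at least $c\theta n^{-\gamma}\sqrt i\ge cn^{\gamma/2}$.

(b) Put $t=n^{-\gamma/2}$. By (7) and Theorem 0(b), outside a negligible event,

$$s_i(B')\ge ti/\sqrt n\qquad(j\le i\le m/2).$$

In particular, $s_j(B')\ge t$. The matrix $S=t^2(MM^T+t^2I)^{-1}$ is independent of $N_1$ and satisfies $0\preceq S\preceq I$. By (7),

$$\operatorname{tr}S\le l+j+C\sum_{i\ge j}n/i^2\le2l.$$

Since $E[\exp(\frac14\operatorname{tr}N_1^TSN_1)\mid S]\le\exp(\frac l2\operatorname{tr}S)$, we have $\operatorname{tr}N_1^TSN_1\le l^2\log n$ outside a negligible event.

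The projection onto $(\ker B')^\perp$ is dominated by the sum of $2B'^T(B'B'^T+t^2I)^{-1}B'$ and a projection of rank $j$. Take the trace over $K$ and use $B'B'^T\succeq MM^T$. This gives

$$\sum\sin^2\phi_i\le j+2\theta^2t^{-2}\operatorname{tr}N_1^TSN_1\le j+2n^{-1/2-\gamma}l^2\log n\le2j.\qquad∎$$

We now describe the traps. Put $\beta=n^{-9}$. Let $B$ be an $r\times n$ matrix whose first $r-1$ rows form a matrix $B_0$ of full row rank. Denote its last row by $b$, and put $V=\ker B_0$. Let $\lambda=\lambda(B)$ be the unit vector with positive last entry for which $\lambda^TB$ vanishes on $V^\perp$. If $H$ is an $r$-tuple of symmetric matrices, call $(B,H)$ a *near fold* when

$$\|B_0^+\|\le n,\qquad\|b|_V\|\le\beta,\qquad H^\lambda|_V\succeq I.\tag{8}$$

In that case $\|\lambda^TB\|\le\beta$, and $H^\lambda$ is positive definite on $\ker B\subset V$.

**LEMMA 2.4.** (a) *Let $k\le2k_N$ and $r\in\{m-1,m\}$. A Gaussian matrix $B$ and $r$ independent GOE matrices, independent of $B$, form a near fold with probability at least $p_k/\Lambda$.*

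(b) *Let $F:R^n\to R^r$ have an expansion of the form (4), with derivatives of orders at most three bounded by $n$ on the unit ball. Suppose that $(B,H)$ is a near fold and $\|F(0)\|\le\beta$. Then $\|F\|>2\beta$ on the sphere $\|z\|=n^{-4}$. If also $\langle\lambda,F(0)\rangle\ge\beta/n$, then $F$ has no zero in the enclosed ball.*

PROOF. (a) Apply Theorem 0(b) to a square submatrix of $B_0$. The first condition in (8) then has probability at least $1/2$. Since $\dim V\le k+2$, the second has conditional probability at least $(\beta/n)^{k+2}$. Lemma 2.2 bounds the conditional probability of the third.

(b) Suppose $\|z\|\le n^{-4}$ and $\|F(z)\|\le2\beta$. Taylor's formula gives $\|Bz\|\le3\beta+n\|z\|^2$. The component $w$ of $z$ in $V^\perp$ therefore satisfies $\|w\|\le3n\beta+n^2\|z\|^2$. Consequently

$$H^\lambda(z,z)\ge\|z\|^2-4n\|z\|\|w\|\ge(1-4/n)\|z\|^2-12n^2\beta\|z\|.$$

Taylor's formula with third order remainder now gives

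$$\langle\lambda,F(z)-F(0)\rangle\ge\tfrac12\|z\|^2-n^3\beta\|z\|.\tag{9}$$

At $\|z\|=n^{-4}$ the right side exceeds $3\beta$, which is impossible. The right side is always at least $-n^{-12}/2$. Thus $F(z)=0$ would imply $\langle\lambda,F(0)\rangle\le n^{-12}/2<\beta/n$. ∎

To transfer this lemma to (3), suppose $|X_0|\ge1/n$. The formula $(1,x(z))=(X+z)/(X_0+z_0)$ maps the ball $\|z\|\le n^{-4}$ in $X^\perp$ diffeomorphically onto a compact neighbourhood $\Omega_X$ of $x(0)$, and

$$g(x(z))=(X_0+z_0)^{-d}G(X+z).\tag{10}$$

On this ball the scalar factor is $X_0^{-d}(1+O(n^{-3}))$.

**LEMMA 2.5.** *Let $d\ge7$ and $1\le k\le2k_N$. Let $A_X$ be events defined from $(a_X,B_X,H_X)$ by one Borel rule, independent of the orthonormal basis of $X^\perp$. Let $\lambda_X$ be a unit vector determined by $(a_X,B_X)$. Suppose that a set $\mathcal A\subset R^m$, with $\alpha=P(a_X\in\mathcal A)\ge n^{-Cn}$, and a function $\varphi(q)\ge1+q^2$ satisfy:*

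1. *On $A_X$, we have $a_X\in\mathcal A$ and $H_X^{\lambda_X}\succ0$ on $\ker B_X$.*
2. *$P(A_X)\ge\alpha p_k/\Lambda$.*
3. *$P(a_X,a_Y\in\mathcal A)\le2\alpha^2\{(1-q^2)\varphi(q)\}^{-m/2}$, where $q=\langle X,Y\rangle\in(-1,1)$.*
4. *$p_k\varphi(q)^{m/2}\ge e^{cn}$ whenever $1-q^2\le n^{-1/2+2\gamma}$.*

*Then, with high probability, $A_X$ occurs for some $X$ with $|X_0|\ge1/n$.*

PROOF. Let $Z$ be the normalized measure of the set of such $X$. Put $p=P(A_X)$ and $R(q)=P(A_X\cap A_Y)/p^2$. Then $EZ=(1-o(1))p$, and

$$EZ^2\le p^2c_n\int_{-1}^1R(q)(1-q^2)^{n/2-1}dq,\qquad c_n\sim\sqrt{n/2\pi}.\tag{11}$$

Since $P(Z>0)\ge(EZ)^2/EZ^2$, it suffices to bound the coefficient of $p^2$ by $1+o(1)$.

First let $|q|\le(\log n)^{-2}$. By Euler's identity, $D^2G(X)$ determines $(a_X,B_X,H_X)$. For symmetric $Q,Q'$, the covariance of $\operatorname{tr}QD^2G_i(X)$ and $\operatorname{tr}Q'D^2G_i(Y)$ is $d(d-1)$ times

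$$2q^{d-2}\operatorname{tr}QQ'+4(d-2)q^{d-3}\langle QY,Q'X\rangle+(d-2)(d-3)q^{d-4}Q(Y,Y)Q'(X,X).$$

For $X=Y$ and $Q=Q'$ all three terms are nonnegative. Hence Theorem 0(c) applies with $\varrho\le C|q|^{d-4}\le C|q|^3$. As $p\ge n^{-Cn}$, we obtain

$$R(q)\le\exp(C|q|^3n\log n)\le\exp(Cnq^2/\log n).$$

Comparison with a Gaussian integral shows that this range contributes at most $1+o(1)$.

For the remaining $q$, condition on $(a_X,B_X,a_Y,B_Y)$. This fixes $\lambda_X,\lambda_Y$ and the spaces $K_X=\ker(B_X|_W)$ and $K_Y=\ker(B_Y|_W)$, of dimension $k-1$. It does not change the law of the last pair in (5). Definiteness on $K_X$ has conditional probability $p_{k-1}\le\Lambda p_k$. Conditions 1–3 therefore give

$$R(q)\le\Lambda p_k^{-1}\{(1-q^2)\varphi(q)\}^{-m/2}.\tag{12}$$

If $1-q^2\ge n^{-1/2+2\gamma}$, Lemma 2.3(a) applies, because $\theta^2=1-q^{2d-2}\ge1-q^2$. Its exceptional event is independent of $(a_X,a_Y)$ and has probability less than $p_k^2$. Outside that event, $K_X$ has a subspace $K$ of codimension $j\le n^{1/2-c}$ whose orthogonal projection satisfies $\|\Pi_K\Pi_{K_Y}\|\le n^{-c}$.

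For symmetric $Q,Q'$ supported on $K,K_Y$ respectively, it follows that $|\operatorname{tr}QQ'|\le n^{-c}\|Q\|_F\|Q'\|_F$. By Theorem 0(c) and Lemma 2.2, the conditional probability of definiteness on both spaces is at most

$$p_{k-1-j}^{\,2/(1+n^{-c})}\le\Lambda p_k^2.$$

Thus, in this range, (12) holds without the factor $p_k^{-1}$.

Finally, $n/2-1-m/2\ge-1/2$. The range in which $|q|>(\log n)^{-2}$ and $1-q^2\ge n^{-1/2+2\gamma}$ therefore contributes at most $\Lambda(1+(\log n)^{-4})^{-m/2}=o(1)$. By (12) and condition 4, the rest contributes at most $\Lambda e^{-cn}=o(1)$. ∎

## 3. Threshold for the Levenberg-Marquardt method

**THEOREM 3.1.** *For the random system (3), each of the following holds with high probability.*

(i) *If $d\ge7$ and $1\le k\le(1-\varepsilon)k_L$, there are a compact set $\Omega$ containing no solution and a nonempty open set $U\subset\Omega$ with this property: every continuous path from $U$ along which $\|g\|$ is nonincreasing stays in $\Omega$. In particular, (1) fails on $U$ for every $\delta>0$.*

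(ii) *If $d\ge2$ and $k\ge(1+\varepsilon)k_L$, then for every $\delta>0$ the trajectory of (1) from almost every initial point converges to a regular solution.*

The proof rests on two lemmas about local minima of $L=\|g\|^2/2$.

**LEMMA 3.2.** *Under the assumptions of (i), with high probability some $\Omega_X$ contains no solution and satisfies $\min_{\partial\Omega_X}\|g\|>\|g(x(0))\|$.*

PROOF. Let $\mathcal A$ be the ball $\|a\|\le\beta$, and put $\lambda_X=\lambda(B_X)$. Let $A_X$ be the event that $(B_X,H_X)$ is a near fold, $a_X\in\mathcal A$, and $\langle\lambda_X,a_X\rangle\ge\beta/n$. We check the conditions of Lemma 2.5.

We have $\alpha\ge(\beta/n)^m$, and condition 1 is immediate. Given $B_X,H_X$ and $a_X\in\mathcal A$, the last inequality defining $A_X$ has probability $1/2-o(1)$. So Lemma 2.4(a) gives condition 2.

The joint density of $(a_X,a_Y)$ is at most $(2\pi)^{-m}(1-q^{2d})^{-m/2}$. This gives condition 3 with

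$$\varphi(q)=1+q^2+\cdots+q^{2d-2}.$$

In the range of condition 4, $\varphi=d-o(1)$. Theorem 0(a) and monotonicity of $p_r$ give $p_k\ge d^{-(1-\varepsilon)n/2}$, so that condition also holds.

Lemma 2.5 supplies $X$. The assertion follows from (6), Lemma 2.4(b) and (10). ∎

**LEMMA 3.3.** *Let $d\ge2$ and $k\le2k_N$. Almost surely, all critical points of $L$ with $g\ne0$ are nondegenerate. The number $\mathcal N$ of local minima among them satisfies*

$$E\mathcal N\le\Lambda d^{n/2}p_k.$$

PROOF. Where $g(x)\ne0$, the vector $J(x)^Tg(x)$ is a submersive function of the coefficients, since $J(x)$ can be varied with $g(x)$ fixed. Parametric transversality gives nondegeneracy. The coarea formula on the manifold of pairs consisting of a system and such a critical point gives the Kac-Rice formula ([1], [3, Chapter 13]).

We integrate over the hemisphere $X_0>0$, computing the integrand at $X$ in the coordinates $z$. Up to a constant factor, the system in these coordinates is

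$$\hat g(z)=(1+\langle\xi,z\rangle)^{-d}G(X+z),$$

where $\xi$ depends only on $X$. Condition on $a_X=\tau u$, with $\tau>0$ and $\|u\|=1$. The gradient of $\|\hat g\|^2/2$ at zero is $\sqrt d\,\tau B_X^Tu-d\tau^2\xi$. Its conditional density is at most $(2\pi d\tau^2)^{-n/2}$.

Put $\tilde B=(I-uu^T)B_X$ and $\tau'=\tau\sqrt{1-1/d}$. When the gradient vanishes, $D\hat g(0)=\sqrt d\,\tilde B$, and the Hessian equals

$$dM-d(d-1)\tau^2\xi\xi^T,\qquad M=\tilde B^T\tilde B+\tau'H_X^u.\tag{13}$$

If this Hessian is positive definite, then $M\succ0$, and its determinant is at most $d^n\det M$. The matrices $\tilde B$ and $H_X^u$ are independent of each other and of $B_X^Tu$. Conditioning on the gradient therefore does not affect them.

Let $V=\ker\tilde B$, which has dimension $k+1$, and put $T=\tilde B^T\tilde B|_{V^\perp}+2\sqrt nI$. When $M\succ0$, we have $H_X^u|_V\succ0$. Fischer's inequality and concavity of $\log\det$ then give

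$$\det M\le\tau^{k+1}\det(H_X^u|_V)\,\det T\,\exp\big(\tau'\operatorname{tr}(T^{-1}H_X^u|_{V^\perp})\big).$$

Given $\tilde B$, the two blocks of $H_X^u$ are independent GOE matrices. The exponential has mean $\exp(\tau'^2\|T^{-1}\|_F^2)\le e^{\tau^2/4}$. Independence of the norm and direction of the other block gives

$$E\big[\det(H_X^u|_V)1_{H_X^u|_V\succ0}\big]\le n^{Ck}p_{k+1}\le\Lambda p_k.$$

Expanding in principal minors of a Wishart matrix, we also obtain

$$E\det T=\sum_{i=0}^{m-1}\binom{m-1}{i}(2\sqrt n)^i\frac{n!}{(k+1+i)!}\le n!\sum_{i\ge0}\frac{(2n^{3/2})^i}{(i!)^2}\le n!\,e^{3n^{3/4}}.$$

Integrate over $a_X$ in polar coordinates. The powers of $\tau$ cancel, because $(m-1)-n+(k+1)=0$. Hence

$$E\mathcal N\le\Lambda d^{n/2}p_k\,\frac{|S^n|\,|S^{m-1}|\,n!}{(2\pi)^{(n+m)/2}}\int_0^\infty e^{-\tau^2/4}d\tau.$$

By Stirling's formula, the fraction is at most $n^{Ck}$. ∎

PROOF OF THEOREM 3.1. For (i), take $\Omega=\Omega_X$ from Lemma 3.2, and let $U$ be the part of $\Omega$ on which $\|g\|<\min_{\partial\Omega}\|g\|$.

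For (ii), we claim that with high probability $D^2L$ has a negative eigenvalue at every critical point with $g\ne0$. If $k\le2k_N$, this follows from Lemma 3.3, since $p_k\le d^{-(1+\varepsilon)n/2}$. If $k>2k_N$, it follows from Lemma 4.3 below, whose proof uses only Section 2. Indeed, $D^2L(v,v)=\langle g,D^2g(v,v)\rangle$ for $v\in\ker J$.

Equation (1) is the gradient flow of $L$ for the analytic metric $J^TJ+\delta I$. Lemma 2.1 and Theorem 0(d) now give (ii). ∎

The same threshold governs nonzero local minima of $\|G\|$ on $S^n$, the setting of [14]. There the factor in (10) becomes $(1+\|z\|^2)^{-d/2}$. In the proof of Lemma 3.3, one takes $\xi=0$ and replaces (13) by $dM-d\tau^2I$.

## 4. Threshold for the Newton-Raphson method

The first integral of (2) implies that $u=g/\|g\|$ is constant along nonstationary trajectories. Our lower bound uses only this property. It therefore also covers other right inverses of $J$, and reversals of direction such as Branin's [5].

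**THEOREM 4.1.** *For the random system (3), each of the following holds with high probability.*

(i) *If $d\ge7$ and $1\le k\le(1-\varepsilon)k_N$, there are a compact set $\Omega$ containing no solution and a nonempty open set $U\subset\Omega$ with this property: every continuous path from $U$ along which $g/\|g\|$ is constant stays in $\Omega$. In particular, (2) fails on $U$.*

(ii) *If $d\ge2$ and $k\ge(1+\varepsilon)k_N$, the trajectory of (2) from almost every initial point exists for all $t\ge0$ and converges to a regular solution.*

We need three lemmas. The first produces a trap, and the other two exclude traps above the threshold.

**LEMMA 4.2.** *Under the assumptions of (i), with high probability some $\Omega_X$ contains no solution and satisfies $u(x(0))\notin u(\partial\Omega_X)$.*

PROOF. For $a\ne0$, choose measurably an $(m-1)\times m$ matrix $O_a$ whose rows form an orthonormal basis of $a^\perp$. Write $O=O_{a_X}$. Let $A_X$ be the event that $\|a_X\|\ge1$ and $(OB_X,OH_X)$ is a near fold. In Lemma 2.5, take

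$$\mathcal A=\{a:\|a\|\ge1\},\qquad\lambda_X=O^T\lambda(OB_X),\qquad\varphi(q)=(1-q^2)^{-1}.$$

Condition 1 holds because $\ker B_X\subset\ker OB_X$. Condition 2 follows from Lemma 2.4(a), conditionally on $a_X$. Condition 3 holds because $\alpha\to1$. In the range of condition 4,

$$p_k\varphi(q)^{m/2}\ge n^{-(1-\varepsilon)n/4}\,n^{(1/4-\gamma)m}\ge e^{cn},$$

since $\gamma<\varepsilon/4$.

Choose $X$ by Lemma 2.5. Lemma 2.4(b), applied to $F(z)=OG(X+z)$, shows that $G(X+z)$ is never parallel to $a_X$ on the sphere $\|z\|=n^{-4}$. By (6), $\|G(X+z)\|\ge1-n^{-3}$ in the enclosed ball. Formula (10) finishes the proof. ∎

**LEMMA 4.3.** *Let $d\ge2$ and $k\ge(1+\varepsilon)k_N$. With high probability, for every $x\in R^n$ and every nonzero $\mu\in R^m$, there is a vector $v$ such that*

$$J(x)v=0,\qquad\langle\mu,D^2g(x)(v,v)\rangle<0.\tag{14}$$

PROOF. A violation persists when equations are appended and $\mu$ is extended by zeros. We may therefore assume $k=\lceil(1+\varepsilon)k_N\rceil$. Put $l=k-1$, and take $j$ from Lemma 2.3(b).

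Choose a coarse net of $S^n\times S^{m-1}$ with meshes $n^{-1/4-2\gamma}$ and $1/\log n$ in the two factors. It can be taken to have at most

$$n^{(1/4+2\gamma+o(1))n}\tag{15}$$

elements. Choose also a fine net with both meshes $n^{-4}$ and at most $n^{Cn}$ elements. By rotating it, we arrange that the two nets of $S^n$ are disjoint. A union bound lets us exclude a negligible event for every pair of net elements simultaneously. We also assume (6).

Suppose that (14) fails at $x$ for a unit vector $\mu$. Let $Z$ be the unit vector along $(1,x)$. Then $H_Z^\mu$ is positive semidefinite on

$$\{(0,v):J(x)v=0,\ v\perp x\}\subset\ker B_Z,$$

a space of dimension at least $k-1$. Approximate $(Z,\mu)$ by $(Y,\lambda')$ in the fine net, and $(Y,\lambda')$ by $(X,\lambda)$ in the coarse net. Put

$$B=B_X|_W,\quad B'=B_Y|_W,\quad K=\ker B,\quad K'=\ker B'.$$

Lemma 2.3(b) applies, since $1-q^{2d-2}\le d\|X-Y\|^2$.

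*From $Z$ to $Y$.* Rotate the displayed space by the plane rotation taking $Z$ to $Y$, and intersect the result with $W$. We obtain a space $V$ of dimension at least $l-1$. By (6), its unit vectors satisfy

$$\|B'v\|\le2n^{-3},\qquad H_Y^{\lambda'}(v,v)\ge-4n^{-3}.$$

Let $V'$ be spanned by $K'$ and the right singular vectors belonging to $s_1(B'),\dots,s_j(B')$. It has dimension $l+j$. Since $s_j(B')\ge n^{-\gamma/2}$, every unit vector of $V$ is within $n^{-2}$ of $V'$.

The projection of $V$ into $V'$ is thus injective, and (6) gives $H_Y^{\lambda'}\succeq-I$ on its image. It follows that $H_Y^{\lambda'}$ has at most $j+1$ eigenvalues below $-1$ on $V'$. The same is true on the subspace $K'$.

*From $Y$ to $X$.* For fixed net elements, condition on $B,B'$. Write $Q=H_X^\lambda|_K$ and $Q'=H_Y^{\lambda'}|_{K'}$ in corresponding bases of principal vectors. By (5), the pairs $(Q_{ab},Q'_{ab})$, $a\le b$, are independent Gaussian pairs with correlations

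$$q^{d-2}\langle\lambda,\lambda'\rangle\cos\phi_a\cos\phi_b.$$

Put $\zeta=(\log n)^{-1/8}$, and delete the indices with $\sin^2\phi_a>\zeta$. There are at most $2j/\zeta=o(k)$ of them. The remaining block $\Delta$ of $Q-Q'$ has entries of variance at most $C\zeta$. The chi-square tail bound gives

$$P(\|\Delta\|_F^2>\sqrt\zeta\,l^2\mid B,B')\le\exp(-cl^2/\sqrt\zeta).$$

This is negligible, because $l^2\ge cn\log n$. Outside this event, $\Delta$ has at most $\zeta^{1/4}l$ eigenvalues of modulus greater than $\zeta^{1/8}\sqrt l$.

Now $K$ has codimension one in $\ker B_X$. By interlacing and Weyl's inequalities, there is a deterministic $\eta_n\to0$ such that $H_X^\lambda|_{\ker B_X}$ has at most $\eta_nk$ eigenvalues below $-\eta_n\sqrt k$.

For a fixed element of the coarse net, this is a GOE matrix of order $k$. By Theorem 0(a), the event just described has probability

$$3^{-k^2/4+o(k^2)}=n^{-((1+\varepsilon)^2/4+o(1))n}.$$

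Its product with (15) tends to zero, since $2\gamma<\varepsilon/2$. ∎

**LEMMA 4.4.** *If a polynomial system satisfies the conclusions of Lemmas 2.1 and 4.3, it satisfies the conclusion of Theorem 4.1(ii).*

PROOF. Let $u_0$ be a regular value of $u=g/\|g\|$. Then $\mathcal F=u^{-1}(u_0)$ is an analytic manifold, on which

$$T_x\mathcal F=\{v:Jv\in Ru_0\},\qquad\operatorname{Im}J+Ru_0=R^m.$$

Let $s$ be the restriction of $\|g\|$ to $\mathcal F$. For tangent vectors we have $Jv=ds(v)u_0$. Thus the critical points of $s$ are exactly the points of $\mathcal F\cap\Sigma$.

At other points, $-J^+g$ is tangent to $\mathcal F$, orthogonal to $\ker J=\ker ds$, and decreases $s$. The trajectories of (2) in $\mathcal F$ are therefore reparametrized descending gradient trajectories of $s$ for the induced metric.

At a critical point, choose $\mu$ with $\mu^TJ=0$ and $\langle\mu,u_0\rangle=1$. The function $\langle\mu,g\rangle$ agrees with $s$ on $\mathcal F$, and its full differential vanishes at this point. Hence the Hessian of $s$ is $\langle\mu,D^2g\rangle$ on $T_x\mathcal F=\ker J$. By (14), it has a negative eigenvalue.

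All trajectories are bounded. One along which $s$ does not tend to zero is consequently relatively compact in $\mathcal F$. By Theorem 0(d), the initial points of such trajectories form a null subset of $\mathcal F$.

Almost every $u_0$ is regular by Sard's theorem, and $u$ is a submersion off $\Sigma\cup g^{-1}(0)$. Apply Fubini's theorem to the Borel set of initial points with $\inf_t\|g(x(t))\|>0$. It shows that this set is null in $R^n$. Every other trajectory converges to a regular solution by Lemma 2.1. The first integral forces its interval of existence to be infinite. ∎

PROOF OF THEOREM 4.1. For (i), take $\Omega=\Omega_X$ from Lemma 4.2 and $U=\{x\in\Omega:u(x)\notin u(\partial\Omega)\}$. This set is open and nonempty, and a path from it with constant $u$ cannot meet $\partial\Omega$. Part (ii) follows from Lemmas 2.1, 4.3 and 4.4. ∎

Since $k_N/k_L\to\infty$, the two theorems separate the methods over a wide range of dimensions.

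**COROLLARY 4.5.** *Fix $d\ge7$ and $0<\varepsilon<1/2$, and suppose that*

$$(1+\varepsilon)\sqrt{2n\log_3d}\le n-m\le(1-\varepsilon)\sqrt{n\log_3n}.$$

*With high probability, the flow (1) solves (3) from almost every initial point for each $\delta>0$. At the same time, there is a nonempty open set from which no continuous method preserving the direction of $g$ approaches a solution.*

For these systems, Tanabe's preference for (1) is thus correct in the sense of almost global convergence. Giving up the first integral reduces the required excess of unknowns by the asymptotic factor $\sqrt{\log n/(2\log d)}$. By Theorem 3.1(i), no continuous descent method for $\|g\|$ gains more.

The open sets of failure constructed here are very small, so the theorems do not determine when a single random initial point succeeds with high probability. We have not proved the lower bounds for $2\le d\le6$. The restriction on the degree enters only in the estimate for small $|q|$ in Lemma 2.5.

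## References

[1] Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken.

[2] Ben Arous, G. and Guionnet, A. (1997). Large deviations for Wigner's law and Voiculescu's non-commutative entropy, *Probab. Theory Related Fields*, **108**, 517-542.

[3] Blum, L., Cucker, F., Shub, M. and Smale, S. (1998). *Complexity and Real Computation*, Springer, New York.

[4] Borot, G. and Guionnet, A. (2013). Asymptotic expansion of $\beta$ matrix models in the one-cut regime, *Comm. Math. Phys.*, **317**, 447-483.

[5] Branin, F. H., Jr. (1972). Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, *IBM J. Res. Develop.*, **16**, 504-522.

[6] Dean, D. S. and Majumdar, S. N. (2008). Extreme value statistics of eigenvalues of Gaussian random matrices, *Phys. Rev. E*, **77**, 041108.

[7] Gayet, D. and Welschinger, J.-Y. (2015). Expected topology of random real algebraic submanifolds, *J. Inst. Math. Jussieu*, **14**, 673-702.

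[8] Hirsch, M. W. and Smale, S. (1979). On algorithms for solving $f(x)=0$, *Comm. Pure Appl. Math.*, **32**, 281-312.

[9] Kent-Dobias, J. (2026). Stationary point complexity via minimal supersymmetry breaking, arXiv:2606.28298.

[10] Kostlan, E. (1993). On the distribution of roots of random polynomials, *From Topology to Computation: Proceedings of the Smalefest*, Springer, New York, 419-431.

[11] Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2019). First-order methods almost always avoid strict saddle points, *Math. Programming*, **176**, 311-337.

[12] Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique, *Seminari di Geometria 1982-1983*, Università di Bologna, 115-117.

[13] Montanari, A. and Subag, E. (2023). Solving systems of random equations via first and second-order optimization algorithms, arXiv:2306.13326.

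[14] Montanari, A. and Subag, E. (2024). On Smale's 17th problem over the reals, arXiv:2405.01735.

[15] Nazarov, F. and Sodin, M. (2009). On the number of nodal domains of random spherical harmonics, *Amer. J. Math.*, **131**, 1337-1357.

[16] Nelson, E. (1973). The free Markoff field, *J. Funct. Anal.*, **12**, 211-227.

[17] Subag, E. (2023). Concentration for the zero set of large random polynomial systems, arXiv:2303.11924.

[18] Szarek, S. J. (1991). Condition numbers of random matrices, *J. Complexity*, **7**, 131-149.

[19] Tanabe, K. (1979). Continuous Newton-Raphson method for solving an underdetermined system of nonlinear equations, *Nonlinear Analysis*, **3**, 495-503.

[20] Tanabe, K. (1985). Global analysis of continuous analogues of the Levenberg-Marquardt and Newton-Raphson methods for solving nonlinear equations, *Ann. Inst. Statist. Math.*, **37**, Part B, 189-203.
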